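\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\DoF}{\mathscr{D}}
\newcommand{\OA}{\mathscr{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\QSTAB}{QSTAB}

\begin{document}

\title{Orthogonal Access with Decoded Message Passing: Optimality beyond Ideal Matrices and a Characterization for Reciprocal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
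In topological interference management with decoded message passing (TIM-MP), transmitters know only the network topology, and receivers decode in turn and forward their messages. Yi and Caire proved that orthogonal access achieves the degrees-of-freedom (DoF) region in three cases where a clique-cycle polytope is integral, and asked whether it always does. We show that it does not. For reciprocal networks, in which all interference is mutual, orthogonal access is optimal if and only if the conflict graph is perfect. We also prove optimality well beyond integrality. The requirement that the dicycle-vertex incidence matrix be ideal can be replaced by the exclusion of two explicit families of minors, deltas and extended odd holes, and neither family can be omitted. Two further conditions cover all networks with a bipartite underlying conflict graph and all $(K,L)$ regular networks. We determine the DoF region of every network with at most five users and, for constant channels, of every reciprocal hexagonal network. For general topologies we obtain no characterization, but show that deciding optimality is coNP-hard.
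\end{abstract}

\section{Introduction}

Accurate channel knowledge is costly for the transmitters of a large wireless network, whereas the pattern of significant interference links is easy to learn. Topological interference management (TIM) \cite{Jafar} asks what can be achieved from this pattern alone. A basic question is when scheduling non-interfering users, known as orthogonal access, is already optimal. If optimality is required for every unicast message set, the answer for TIM is exactly the chordal bipartite topologies \cite{YSJG}.

In a cellular uplink, a base station can also forward its decoded message to its neighbors, which then cancel it \cite{NMC}. Yi and Caire \cite{YC} combined the two ideas in the TIM-MP problem. Here orthogonal access schedules acyclic sets of the conflict digraph. Their main result \cite[Theorem 2]{YC} states that it achieves the DoF region when the conflict digraph is perfect (Case I), when its dicycle-vertex incidence matrix is ideal (Case II), or under a mixed condition (Case III) based on a theorem of Kir\'aly and Pap \cite{KP}. All three cases are proved by showing that the \emph{clique-cycle polytope}
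\begin{equation}\label{eq:cc}
\left\{d\in[0,1]^K:\begin{array}{ll} d(Q)\le 1 & \text{for all cliques } Q\\ d(C)\le |C|-1 & \text{for all dicycles } C\end{array}\right\}
\end{equation}
is integral. We know of no later extension of these conditions.

Two gaps remain. Idealness excludes all minimally non-ideal (MNI) minors, which have not been classified. Moreover, no necessary condition is given, and \cite{YC} leaves open whether orthogonal access is optimal for every topology.

We address both gaps by treating each decoding order separately. Under a fixed order, some link of every dicycle stays uncancelled, so \emph{two} users of the dicycle share at most one DoF. This is much stronger than the cycle inequality in \eqref{eq:cc}. On the other hand, cancellation makes mutual interference one-sided, which leaves room for alignment. Our contributions are as follows.

\begin{enumerate}
\item Section \ref{sec:align} shows that alignment outperforms orthogonal access on a five-user network. This answers the open question and corrects some auxiliary claims of \cite{YC}.
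\item Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}. It replaces the idealness of Case II by the absence of delta and extended odd hole minors. It enlarges Case I, and shows that Case I is necessary as well as sufficient for reciprocal networks. It also settles the $(K,L)$ regular networks. Case III is extended in part, for the symmetric DoF and by a gluing operation.
\item Section \ref{sec:exact} gives the information-theoretic DoF region for up to five users. Previously, the region was known for three users, and the linear symmetric DoF was treated for four \cite[Corollary 5 and Theorem 9]{YC}. The section also solves reciprocal hexagonal networks with constant channels.
\item Section \ref{sec:hard} shows that optimality can be decided in polynomial time for reciprocal networks, and is coNP-hard to decide in general.
\end{enumerate}

Our main external tools are the strong perfect graph theorem \cite{CRST} and a theorem of Abdi and Lee on clutters \cite{AL}. The graph left by a decoding order is the backedge graph of digraph coloring \cite{AACL}. Our outer bound applies to it the acyclic subgraph bound of index coding \cite{BBJK,Jafar}. Our codes are instances of local coloring \cite{SDL} and of structured repetition \cite{NA}. The dependence of local coloring on the orientation of an odd cycle is known from \cite{KPS}; see also the internal conflicts of \cite{Jafar}.

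\underline{\bf Notations}: We write $d(U)=\sum_{j\in U}d_j$. The vector $\one_U$ is the indicator of $U$, $\one$ is the all-one vector, and $\ev_t$ is a unit vector. The cited results on graphs and clutters are stated in Appendix \ref{app:prelim}.

\section{System Model}

\subsection{Channel Model}

There is a set $\Vc$ of $K$ single-antenna transmitter-receiver pairs, called users. Receiver $j$ hears the interferers $\Nc_j\subseteq\Vc\setminus\{j\}$ and observes
\[
Y_j(t)=h_{jj}X_j(t)+\sum_{i\in\Nc_j}h_{ji}X_i(t)+Z_j(t).
\]
The inputs have average power at most $P$, and the noise is white complex Gaussian with unit variance. The coefficients are constant and known to the receivers. The transmitters know only the topology and fixed bounds $\gamma^{-1}\le|h_{ji}|\le\gamma$, where $\gamma\ge1$. As in \cite{Jafar}, a code must be reliable for all admissible coefficients.

Every theorem below except Theorem \ref{thm:hex} also holds if the coefficients may vary with $t$ within these bounds. The converses are unaffected, because constant coefficients remain admissible. The codes are covered by the second part of Lemma \ref{lem:align}.

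\subsection{Problem Statement}

Transmitter $j$ encodes an independent uniform message $W_j$. Under a decoding order $\pi$, receiver $j$ decodes $W_j$ from its output and the messages decoded by all $i\prec_\pi j$. We take $\pi$ to be total, since refining a partial order only adds information.

As in \cite{YC}, the capacity region is the convex hull of the rate regions of all orders. The DoF region $\DoF$ consists of the limits of $(R_j/\log P)_{j\in\Vc}$ over achievable rate tuples, along sequences $P\to\infty$. The symmetric DoF $d_{\rm sym}$ is the largest $\delta$ with $\delta\one\in\DoF$.

\subsection{Interference Modeling}

The conflict digraph $\Dc$ on $\Vc$ has an arc $(i,j)$ whenever $i\in\Nc_j$. Its symmetric part $S(\Dc)$ is the graph of pairs joined in both directions, and the cliques of $\Dc$ are those of $S(\Dc)$. The network is \emph{reciprocal} if the reverse of every arc is an arc.

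\begin{definition}[Backedge Graph]
The \emph{residual interferers} of receiver $j$ under $\pi$ are $\Nc_j^\pi=\{i\in\Nc_j: j\prec_\pi i\}$. The backedge graph $\Gc_\pi$ is the undirected graph on $\Vc$ that joins each $j$ to the members of $\Nc_j^\pi$.
\end{definition}

Every $\Gc_\pi$ contains $S(\Dc)$. Every dicycle contains an edge of $\Gc_\pi$, because its arcs cannot all point forward in $\pi$.

\begin{definition}[Dicycle Clutter]
The clutter $\Cc(\Dc)$ consists of the inclusion-minimal vertex sets of dicycles of $\Dc$. These sets are the rows of the dicycle-vertex incidence matrix of \cite{YC}.
\end{definition}

\section{Orthogonal Access and Alignment}\label{sec:align}

\subsection{What Does Orthogonal Access Achieve?}

The users of an acyclic set each obtain one DoF by decoding in a topological order. Orthogonal access shares time among such sets, and achieves
\[
\OA=\conv\{\one_A: A\text{ is acyclic in }\Dc\}\subseteq\DoF .
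\]
We call it \emph{optimal} if $\OA=\DoF$. The polytope $\OA$ is down-closed in $\mathbb R_+^K$. The stable sets of any $\Gc_\pi$ are acyclic, so $\OA$ contains the stable set polytope $\STAB(\Gc_\pi)$.

\subsection{Does Alignment Achieve More?}

We apply the local coloring scheme of \cite{SDL} to the residual interference only. A \emph{pool} is a set of vectors in $\mathbb C^T$, any $T$ or fewer of which are linearly independent.

\begin{lemma}\label{lem:align}
Fix $\pi$, give each user $j$ a subset $B_j$ of a pool, and let $E_j=\bigcup_{i\in\Nc_j^\pi}B_i$. Suppose that
\[
B_j\cap E_j=\emptyset\quad\text{and}\quad |B_j|+|E_j|\le T
\]
whenever $B_j\neq\emptyset$. Then $(|B_j|/T)_{j\in\Vc}\in\DoF$. If the pool is $\{\ev_1,\dots,\ev_T,\one\}$ and only one user is given $\one$, this also holds for time-varying coefficients.
\end{lemma}
\begin{proof}
See Appendix \ref{app:align}.
\end{proof}

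\begin{example}\label{ex:pentagon}
Take the reciprocal pentagon $1,2,3,4,5$ and decode in this order. Give the users the vectors $\ev_2,\ev_1,\ev_2,\one,\ev_1\in\mathbb C^2$, respectively. The residual interferers $2$ and $5$ of receiver $1$ are aligned, and every other receiver has at most one. Hence $d_{\rm sym}\ge\frac12$. Acyclic sets have at most two users, so orthogonal access gives only $\frac25$. \hfill$\lozenge$
\end{example}

\begin{remark}
The example contradicts the conclusion of \cite[Lemma 4]{YC} that one-to-one alignment brings no gain. The local coloring used there also counts interferers that have been cancelled. The example further shows that the linear symmetric DoF $\frac25$ stated in \cite[Theorem 8]{YC} for the incidence matrix $\mathbf C_5^2$ fails for the reciprocal pentagon. That proof applies inclusion-exclusion to dimensions of subspaces, which is invalid for the lines spanned by $\ev_1,\ev_2,\one$. The five-user count following \cite[Theorem 9]{YC} is affected as well. The main theorem of \cite{YC} does not depend on these statements.
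\end{remark}

\section{The Optimality of Orthogonal Access via Backedge Graphs}\label{sec:main}

\subsection{Outer Bounds for Each Decoding Order}

Call $d\ge0$ \emph{$\pi$-admissible} if there is a nondecreasing submodular function $f:2^{\Vc}\to[0,1]$ with $f(\emptyset)=0$ such that
\begin{equation}\label{eq:adm}
d_j\le f(U\cup\{j\})-f(U)\quad\text{for all $j$ and all } U\subseteq\Nc_j^\pi .
\end{equation}
For a graph $\Gc$, let $\QSTAB(\Gc)$ be the set of $d\ge0$ with $d(Q)\le1$ for every clique $Q$ of $\Gc$.

\begin{theorem}[Ordered Outer Bounds]\label{thm:outer}
Every point of $\DoF$ is a convex combination of tuples, each of which is $\pi$-admissible for some $\pi$. Every $\pi$-admissible tuple lies in $\QSTAB(\Gc_\pi)$. Hence
\[
\OA\subseteq\DoF\subseteq\conv\bigcup\nolimits_\pi\QSTAB(\Gc_\pi).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:outer}.
\end{proof}

Each $\QSTAB(\Gc_\pi)$ lies in the polytope \eqref{eq:cc}, whose integral points are acyclic sets. Theorem \ref{thm:outer} therefore recovers optimality whenever \eqref{eq:cc} is integral.

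\subsection{Conditions for Optimality}

A \emph{delta} is a clutter on $n\ge3$ elements whose members, after relabeling, are $\{1,2\},\dots,\{1,n\}$ and $\{2,\dots,n\}$. An \emph{extended odd hole} is a clutter on an odd number $n\ge5$ of elements whose smallest members are exactly $\{1,2\},\{2,3\},\dots,\{n,1\}$. It may have larger members too.

\begin{theorem}[Optimality of Orthogonal Access]\label{thm:main}
Orthogonal access achieves the DoF region in each of the following cases.
\begin{itemize}
\item {\rm Case A}: No minor of $\Cc(\Dc)$ is a delta or an extended odd hole.
\item {\rm Case B}: Every backedge graph $\Gc_\pi$ has a perfect spanning subgraph whose stable sets are all acyclic in $\Dc$.
\item {\rm Case C}: The set $\Vc\setminus\Nc_j$ is acyclic for every $j$.
\end{itemize}
Conversely, if orthogonal access is optimal, then every reciprocal induced subnetwork has a perfect conflict graph. In particular, for a reciprocal network, orthogonal access is optimal if and only if $S(\Dc)$ is perfect.
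\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
Deltas and extended odd holes are non-ideal, and idealness passes to minors. So Case A contains Case II of \cite{YC}. It also admits every MNI clutter outside these two families, since the proper minors of an MNI clutter are ideal. Case B contains Case I of \cite{YC}: in a perfect digraph, $S(\Dc)$ is perfect and every minimal dicycle is an edge of $S(\Dc)$, so $S(\Dc)$ is the required subgraph.
\end{remark}

\begin{example}
Neither family can be omitted from Case A. The clutter of Example \ref{ex:pentagon} is MNI and is not a delta, so it has no delta minor. For the other family, take a reciprocal path $a,u,b,v,c$ and add the arcs $(a,b),(b,c),(c,a)$. Its clutter has five elements, and its members are the four path edges and $\{a,b,c\}$. It thus has no extended odd hole minor, and acyclic sets have at most two users. Yet the order $a,u,b,v,c$ leaves the same residual interference as in Example \ref{ex:pentagon}, so $\frac12\one\in\DoF\setminus\OA$. \hfill$\lozenge$
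\end{example}

Cases B and C have the following consequences, proved in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:bip}
Orthogonal access is optimal if the underlying undirected graph of $\Dc$ contains no odd cycle of length at least five, induced or not. This includes all bipartite layouts, such as the square grid, with arbitrary link directions.
\end{corollary}

\begin{corollary}\label{cor:reg}
Let $1\le L\le K$. For the $(K,L)$ regular network, where $\Nc_j=\{j+1,\dots,j+L-1\}$ modulo $K$, the DoF region is the convex hull of the $\one_A$ with $A$ contained in $K-L+1$ cyclically consecutive users. In particular,
\[
d_{\rm sym}=\frac{K-L+1}{K},
\]
so the inner bound of \cite[Corollary 3]{YC} is always tight.
\end{corollary}

\begin{example}
Let $L=3$, and let $K\ge5$ be odd. The minimal covers of $\Cc(\Dc)$ are the consecutive pairs, so $\Cc(\Dc)$ is the blocker of an odd cycle. It is MNI, and its smallest members have $\frac{K+1}2\ge3$ elements. Case A applies, although \eqref{eq:cc} is not integral. The bound \eqref{eq:cc} allows the symmetric DoF $\frac{K-1}{K+1}$, whereas the true value is $\frac{K-2}{K}$. \hfill$\lozenge$
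\end{example}

\subsection{Networks with Both Cliques and Dicycles}

A clique of size three is a delta, so Case A excludes it. The next theorem allows such cliques together with non-ideal dicycle structure.

\begin{theorem}[Mixed Networks]\label{thm:mixed}
\leavevmode
\begin{enumerate}
\item Suppose that $S(\Dc)$ is perfect, and that $\Dc[U]$ falls in Case A for every $U$ containing no clique of size three. Then orthogonal access achieves $d_{\rm sym}$.
\item Suppose that $\Vc=U_1\cup U_2$, that $U_1\cap U_2$ is a possibly empty clique, and that each member of $\Cc(\Dc)$ lies in $U_1$ or $U_2$. If orthogonal access is optimal for $\Dc[U_1]$ and $\Dc[U_2]$, then it is optimal for $\Dc$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:mixed}.
\end{proof}

\begin{remark}
The hypothesis of the first part is the condition of \cite{KP} behind Case III, with only deltas and extended odd holes excluded in place of all non-ideal minors. We do not know whether it gives the whole DoF region. The second part does give the whole region for networks glued from pieces that fall in Cases A--C or have an integral polytope \eqref{eq:cc}.
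\end{remark}

\section{DoF Regions beyond Orthogonal Access}\label{sec:exact}

\subsection{Small Networks}

For $K=5$, call $\pi$ an \emph{aligning order} if $\Gc_\pi$ is a pentagon and exactly one receiver has two residual interferers.

\begin{theorem}[Up to Five Users]\label{thm:five}
Let $K\le5$. If $K=5$ and an aligning order exists, then $\DoF=\conv(\OA\cup\{\frac12\one\})$. Otherwise $\DoF=\OA$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:five}.
\end{proof}

In particular, linear schemes achieve the DoF region for up to five users, and Example \ref{ex:pentagon} is a smallest network on which orthogonal access is suboptimal.

\subsection{Hexagonal Networks}

A \emph{hexagonal network} is a reciprocal network on any finite set $\Vc\subset\mathbb Z^2$ of cells, in which two cells interfere exactly when they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$.

\begin{theorem}[Hexagonal Networks]\label{thm:hex}
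With constant channel coefficients, every hexagonal network has $\DoF=\QSTAB(S(\Dc))$. A single decoding order achieves the whole region.
\end{theorem}
\begin{proof}
See Appendix \ref{app:hex}.
\end{proof}

The order sweeps across the plane as in \cite{NMC}, but here the transmitters need no channel coefficients.

\begin{example}
The nine cells surrounding three mutually adjacent cells form a chordless cycle. On this ring $d_{\rm sym}=\frac12$, while orthogonal access gives $\frac49$. \hfill$\lozenge$
\end{example}

\section{Discussion: Recognizing Optimality}\label{sec:hard}

The characterization for reciprocal networks can be tested efficiently. Unless $\mathrm P=\mathrm{NP}$, no characterization for all topologies has this property.

\begin{theorem}\label{thm:hard}
Deciding from $\Dc$ whether orthogonal access is optimal takes polynomial time for reciprocal networks, and is coNP-hard for general networks.
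\end{theorem}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

The reduction uses paths with forbidden pairs \cite{GMO}. Hardness of recognizing perfect digraphs, which is only a sufficient condition for optimality, was shown in \cite{AH}.

\section{Conclusion}

Treating each decoding order separately shows that orthogonal access is optimal on many networks whose clique-cycle polytope is fractional, and suboptimal on every imperfect reciprocal network. Optimality is now characterized for reciprocal networks and for networks with at most five users. A characterization for arbitrary conflict digraphs remains open, as does the full DoF region under the first hypothesis of Theorem \ref{thm:mixed}.

\appendix

\subsection{Graph Theory and Polyhedral Combinatorics}\label{app:prelim}

The polytope $\STAB(\Gc)$ is the convex hull of the indicators of the stable sets of $\Gc$. A graph is perfect if and only if $\STAB(\Gc)=\QSTAB(\Gc)$ \cite{Chvatal}. Equivalently, it has no induced odd cycle of length at least five (odd hole) and no induced complement of one (odd antihole) \cite{CRST}. This can be tested in polynomial time \cite{CCLSV}.

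The pentagon is the only imperfect graph on at most five vertices. The vertices of its $\QSTAB$ are its stable sets and $\frac12\one$. Adding the inequality $d(\Vc)\le2$ gives its $\STAB$.

A \emph{clutter} $\Cc$ is a family of subsets of a finite ground set, none containing another. For disjoint sets $I,J$, the \emph{minor} $\Cc\backslash J/I$ is the clutter on the remaining elements formed by the minimal sets in
\[
\{C\setminus I: C\in\Cc,\ C\cap J=\emptyset\}.
\]
A \emph{cover} is a set meeting every member, and the minimal covers form the \emph{blocker} $b(\Cc)$. The clutter is \emph{ideal} if $\{y\ge0: y(C)\ge1\ \forall C\in\Cc\}$ is integral. It is MNI if it is not ideal but all its proper minors are.

The following facts are standard \cite{Cornuejols}. We have $b(b(\Cc))=\Cc$ and $b(\Cc\backslash J/I)=b(\Cc)\backslash I/J$. Each delta is its own blocker. The edge clutters of odd cycles, and their blockers, are MNI.

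We use the theorem of Abdi and Lee \cite{AL} in the form given in \cite[Theorem 1.3]{ACS}. Suppose that every cover of a clutter has at least two elements, and that no minor is a delta or the blocker of an extended odd hole. Then the members can be given nonnegative weights of total two so that each element lies in members of total weight at most one. Applying this to $b(\Cc)$ and halving the weights gives the next lemma. If $\Cc$ has no members, the empty cover serves.

\begin{lemma}[Abdi and Lee]\label{lem:AL}
Suppose that every member of $\Cc$ has at least two elements, and that no minor of $\Cc$ is a delta or an extended odd hole. Then some random cover of $\Cc$ contains each element with probability at most $\frac12$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:align}}\label{app:align}

In each block of $T$ slots, user $j$ sends one coded stream along each vector of $B_j$, using a constant fraction of its power. Receiver $j$ subtracts the signals of the users decoded earlier. The remaining interference lies in the span of $E_j$. The disjoint union $B_j\cup E_j$ is linearly independent, so zero-forcing recovers each desired stream with noise variance bounded independently of $P$. Each stream thus carries $1/T$ DoF per slot.

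Now let the coefficients vary, with the pool $\{\ev_1,\dots,\ev_T,\one\}$. A unit vector arrives as a multiple of itself. If $\one\notin B_j\cup E_j$, each desired stream occupies an interference-free slot. Otherwise some $\ev_t$ is missing from $B_j\cup E_j$. Slot $t$ then contains only the one repeated symbol and noise. Receiver $j$ subtracts multiples of this observation from the other slots, and the bounds on the coefficients keep the noise variance bounded. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:outer}}\label{app:outer}

Fix $\pi$ and a reliable sequence of codes of length $n$, and set all coefficients to one. For $U\subseteq\Vc$, let
\[
F(U)=h\Big(\sum_{i\in U}X_i^n+Z^n\Big)-h(Z^n).
\]
The inputs are independent, so $F(\Vc)\le n\log(1+KP)$. For $j\notin U$,
\[
F(U\cup\{j\})-F(U)=I\Big(X_j^n;\,X_j^n+\sum_{i\in U}X_i^n+Z^n\Big).
\]
This increment is nonnegative, and by data processing it does not increase as $U$ grows. Hence $F$ is nondecreasing and submodular, as is known from \cite{Madiman}.

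With probability tending to one, all messages are decoded correctly. So $W_j$ can be decoded reliably from $Y_j^n$ and the true earlier messages. Fano's inequality gives
\begin{align*}
nR_j&\le I\big(W_j;Y_j^n\mid (W_i)_{i\prec_\pi j}\big)+o(n)\\
&=F(\Nc_j^\pi\cup\{j\})-F(\Nc_j^\pi)+o(n).
\end{align*}
By submodularity, $\Nc_j^\pi$ may be replaced here by any of its subsets. Divide by $n\log P$ and take subsequential limits, first in $n$ and then in $P$. This shows that every DoF tuple achieved under $\pi$ is $\pi$-admissible. There are finitely many orders and the normalized rates are bounded. By compactness, every point of $\DoF$ is therefore a convex combination of such tuples.

Let $q_1\prec_\pi\dots\prec_\pi q_m$ be a clique $Q$ of $\Gc_\pi$. Then $\{q_{l+1},\dots,q_m\}\subseteq\Nc_{q_l}^\pi$ for each $l$. Summing \eqref{eq:adm} over these sets gives $d(Q)\le f(Q)\le1$. \hfill$\square$

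\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For Cases A--C, fix $\pi$ and $d\in\QSTAB(\Gc_\pi)$. By Theorem \ref{thm:outer}, it suffices to show that $d\in\OA$.

\subsubsection{Case A}
We first reduce to half-integral tuples, using the half-integrality of edge constraints \cite{NT}. Draw $\theta$ uniformly from $(0,\frac12)$ and put
\[
I=\{j:d_j>1-\theta\},\qquad J=\{j:d_j<\theta\}.
\]
Let $M=\Vc\setminus(I\cup J)$ and $z=\one_I+\frac12\one_M$. If $d_j\le\frac12$, then $z_j=\frac12$ with probability $2d_j$, and $z_j=0$ otherwise. If $d_j>\frac12$, then $z_j=1$ with probability $2d_j-1$, and $z_j=\frac12$ otherwise. Thus $\mathbb E z=d$, and it is enough to show that $z\in\OA$ for each $\theta$.

Let $C\in\Cc(\Dc)$ be disjoint from $J$. It contains an edge $\{u,v\}$ of $\Gc_\pi$, so $d_u+d_v\le1$. Both terms are at least $\theta$, so neither exceeds $1-\theta$. Hence $u,v\in M$.

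Every member of the clutter $\Cc(\Dc)\backslash J/I$ on $M$ therefore has at least two elements. This clutter inherits the hypothesis of Case A. By Lemma \ref{lem:AL}, it has a random cover $X\subseteq M$ that contains each element with probability at most $\frac12$. The set $J\cup X$ meets every dicycle, so $A=I\cup(M\setminus X)$ is acyclic. Since $\mathbb E\one_A\ge z$ and $\OA$ is down-closed, $z\in\OA$.

\subsubsection{Case B}
Let $\Gc'$ be the given subgraph of $\Gc_\pi$. Then
\[
d\in\QSTAB(\Gc_\pi)\subseteq\QSTAB(\Gc')=\STAB(\Gc')\subseteq\OA .
\]

\subsubsection{Case C}
Let $w$ be a nonnegative integer vector, and let $\alpha$ be the largest weight $w(A)$ of an acyclic set. Since $\OA$ is a down-closed rational polytope, it suffices to show that $\sum_jw_jd_j\le\alpha$.

Go through the users in reverse decoding order. Give user $j$ a set of $w_j$ colors from $\{1,\dots,\alpha\}$, avoiding the colors of all previously treated users outside $\Nc_j$. This is possible because those users and $j$ lie in the acyclic set $\Vc\setminus\Nc_j$, which has weight at most $\alpha$.

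If $j\prec_\pi i$ share a color, then $i\in\Nc_j^\pi$. So each color class $Q_c$ is a clique of $\Gc_\pi$, and
\[
\sum_jw_jd_j=\sum_{c=1}^{\alpha}d(Q_c)\le\alpha .
\]

\subsubsection{Necessity}
By the strong perfect graph theorem, an imperfect reciprocal induced subnetwork contains a reciprocal odd hole or odd antihole. Label its users $1,\dots,2k+1$ with $k\ge2$, and keep all other users silent.

\emph{Odd hole.} Here cyclically consecutive users interfere. Take $T=2$. Give $\one$ to user $1$, $\ev_1$ to the even users, and $\ev_2$ to the other odd users. Decode in the order
\[
3,4,\dots,2k,\ 2,\ 1,\ 2k+1 .
\]
Adjacent users have different vectors. The two neighbors of each of $3,\dots,2k$ share a vector, and each of $2,1,2k+1$ has at most one residual interferer. Lemma \ref{lem:align} gives the sum DoF $k+\frac12$. An acyclic set contains at most $k$ of these users, so $\DoF\ne\OA$.

\emph{Odd antihole.} Here two users interfere unless they are cyclically consecutive. Take $T=k$. Give $\one$ to user $1$, and give $\ev_i$ to users $2i$ and $2i+1$ for $1\le i\le k$. Decode in the order
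\[
2k+1,\ 2k-1,\dots,3,\ 1,\ 2,4,\dots,2k .
\]
The pool has $k+1$ vectors. Lemma \ref{lem:align} therefore applies if each $E_j$ misses the vector of $j$ and one further vector. We check this for every receiver.
\begin{itemize}
\item Receiver $2k+1$ hears neither $2k$ nor $1$. So $\ev_k$ and $\one$ are missing.
\item Receiver $2i+1$, for $1\le i<k$, hears neither $2i$ nor $2i+2$, and user $2i+3$ is decoded earlier. So $\ev_i$ and $\ev_{i+1}$ are missing.
\item Receiver $1$ does not hear $2$, and user $3$ is decoded earlier. So $\one$ and $\ev_1$ are missing.
\item Receiver $2i$ decodes after all odd users. So $\ev_i$ and $\one$ are missing.
\end{itemize}
The sum DoF is $2+\frac1k$. An acyclic set contains at most two of these users, so again $\DoF\ne\OA$.

Finally, a reciprocal network with perfect $S(\Dc)$ falls in Case B, because $\Gc_\pi=S(\Dc)$ for all $\pi$. \hfill$\square$

\subsection{Proofs of Corollaries \ref{cor:bip} and \ref{cor:reg}}\label{app:cor}

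Every odd hole or odd antihole contains an odd cycle of length at least five. Under the hypothesis of Corollary \ref{cor:bip}, every $\Gc_\pi$ is thus perfect, and Case B applies.

For Corollary \ref{cor:reg}, represent $\Vc\setminus\Nc_j$ by the integers $j+L,\dots,j+K$. If $i<l$ lie in this range, the residue of $i-l$ modulo $K$ is $K-(l-i)\ge L$, so $i\notin\Nc_l$. All arcs within the range point downward, and Case C applies.

A nonempty acyclic set has a user $j$ with no interferer in the set, so it lies in $\Vc\setminus\Nc_j$. This gives the stated region and the bound $d(\Vc)\le K-L+1$. Equal time sharing among the $K$ intervals attains the bound symmetrically. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:mixed}}\label{app:mixed}

For the first part, let $\omega$ be the clique number of $S(\Dc)$. If $\omega\le2$, then $\Dc$ itself falls in Case A. Let $\omega\ge3$. Theorem \ref{thm:outer} gives $d_{\rm sym}\le1/\omega$.

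Color the perfect graph $S(\Dc)$ properly with $\omega$ colors. The union $U$ of two color classes contains no clique of size three. Applying Lemma \ref{lem:AL} to $\Cc(\Dc[U])$ and taking complements in $U$ gives $\frac12\one_U\in\OA$. Each user lies in a fraction $2/\omega$ of these sets $U$, so averaging gives $\frac1\omega\one\in\OA$.

The second part follows the clique gluing argument of \cite{Chvatal}. Let $d\in\DoF$. Revealing the messages outside $U_l$ to all receivers cannot hurt decoding, and it reduces the network to $\Dc[U_l]$. So the restriction of $d$ to $U_l$ is achievable in $\Dc[U_l]$. By hypothesis, it equals $\mathbb E\one_{A_l}$ for a random acyclic set $A_l\subseteq U_l$.

Let $Q=U_1\cap U_2$. Since $|A_l\cap Q|\le1$, the distribution of $A_l\cap Q$ is determined by $d$. We may therefore couple the two sets so that $A_1\cap Q=A_2\cap Q$. Then $A=A_1\cup A_2$ satisfies $A\cap U_l=A_l$. It contains no member of $\Cc(\Dc)$, and $d=\mathbb E\one_A\in\OA$. \hfill$\square$

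\subsection{Proof of Theorem \ref{thm:five}}\label{app:five}

Let $d$ be $\pi$-admissible. If $\Gc_\pi$ is not a pentagon, it is perfect, and $d\in\OA$. Suppose that it is a pentagon. The first receiver in the order has two residual interferers. Receivers with this property are pairwise non-adjacent in $\Gc_\pi$, so there are one or two of them.

Suppose there are two, $r$ and $s$. Write the pentagon as $a,r,b,s,c$ in cyclic order. By \eqref{eq:adm},
\[
d_r\le1-f(\{a,b\}),\qquad d_s\le1-f(\{b,c\}).
\]
Submodularity, monotonicity, and the bound $d(Q)\le f(Q)$ for cliques give
\[
f(\{a,b\})+f(\{b,c\})\ge f(\{b\})+f(\{a,c\})\ge d_a+d_b+d_c .
\]
Hence $d(\Vc)\le2$, which is an instance of the internal conflict bound of \cite{Jafar}. It follows that $d\in\STAB(\Gc_\pi)\subseteq\OA$.

Suppose there is only one, $r$, so that $\pi$ is aligning. Then
\[
d\in\QSTAB(\Gc_\pi)\subseteq\conv(\OA\cup\{\tfrac12\one\}).
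\]
Starting from $r$, give the users around the pentagon the vectors $\ev_2,\ev_1,\ev_2,\one,\ev_1$. The two residual interferers of $r$ are aligned, and adjacent users have different vectors. Lemma \ref{lem:align} gives $\frac12\one\in\DoF$. Theorem \ref{thm:outer} and time sharing complete the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:hex}}\label{app:hex}

The converse is Theorem \ref{thm:outer}, since $\Gc_\pi=S(\Dc)$. For achievability, let $d$ be a vertex of $\QSTAB(S(\Dc))$, extended by zero to $\mathbb Z^2$. Choose $T$ so that $Td$ is integral.

Call $p+q$ the level of the cell $(p,q)$, and decode by increasing level. Assign to each level its own list of $T$ vectors, so that all the vectors are distinct and together form a pool. Vandermonde vectors will do. Let $B_v$ consist of the first $Td_v$ vectors in the list of the level of $v$.

The residual interferers of $v$ are among $a=v+(1,0)$, $c=v+(0,1)$ and $b=v+(1,1)$. Their levels exceed that of $v$, so $B_v\cap E_v=\emptyset$. The cells $a$ and $c$ have the same level, so $B_a$ and $B_c$ are nested. Therefore
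\[
|B_v|+|E_v|=T\big(d_v+d_b+\max\{d_a,d_c\}\big)\le T,
\]
because $\{v,a,b\}$ and $\{v,c,b\}$ are cliques of the lattice. Lemma \ref{lem:align} applies, with an order that does not depend on $d$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

The reciprocal case follows from Theorem \ref{thm:main} and \cite{CCLSV}.

For hardness, take a 3-CNF formula with $m\ge1$ clauses. Create a reciprocal path $a,u,b,v,c$, and one user for each occurrence of a literal. Join complementary occurrences in both directions. Add all arcs from $a$ to clause $1$, from clause $i$ to clause $i+1$ for $i<m$, and from clause $m$ to $c$. Finally, add the arc $(c,a)$. The symmetric part is a disjoint union of a path and bipartite graphs, so it is perfect.

A dicycle inside a stable set of $S(\Dc)$ uses only one-way arcs. It therefore passes through $a$, one occurrence from each clause, and $c$, and no two of these occurrences are complementary. If the formula is unsatisfiable, no such dicycle exists. Case B then applies with the subgraph $S(\Dc)$, and orthogonal access is optimal.

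If the formula is satisfiable, fix a satisfying assignment and pick a true occurrence $x_i$ in each clause. Keep the other occurrences silent, and decode in the order
\[
a,x_1,\dots,x_m,u,b,v,c .
\]
The $x_i$ neither cause nor suffer residual interference among the active users. On $a,u,b,v,c$, the residual interference is that of Example \ref{ex:pentagon}. Use the vectors of that example and $B_{x_i}=\{\ev_1,\ev_2\}$. Lemma \ref{lem:align} gives one DoF to each $x_i$ and $\frac12$ to each path user.

If this tuple were in $\OA$, every acyclic set used would contain all the $x_i$. Such a set cannot contain both $a$ and $c$, nor two consecutive path users. It thus contains at most two path users, whereas their total DoF is $\frac52$. So orthogonal access is optimal exactly when the formula is unsatisfiable. \hfill$\square$

\end{document}
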